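# Reachable-Tube Stability Criteria for Discrete-Time Systems with Time-Varying Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter studies linear discrete-time systems with one delay that varies arbitrarily in a given interval. The delayed states are enclosed in a reachable tube built around a single state, and a stability test is derived from this enclosure. The test is always sufficient. It is also necessary when enough past states are stored, and none need be stored if the undelayed matrix is invertible and an explicit weak-coupling inequality holds. A companion criterion is given as linear matrix inequalities (LMIs). On one standard benchmark, these LMIs certify every bounded delay interval. On another, the two-dimensional tube test certifies intervals for which no common quadratic Lyapunov–Krasovskii functional exists. Four larger bounds recently reported for the latter benchmark are shown to be false.

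**Keywords:** Discrete-time systems, time-varying delay, reachable sets, Razumikhin method, stability analysis.

## I. Introduction

A basic question for a discrete-time system with time-varying delay is how wide the delay interval can be before stability is lost [1]. Criteria are usually compared by the maximal admissible upper bound (MAUB) that they certify and by their number of decision variables (NDVs).

Most criteria combine a quadratic Lyapunov–Krasovskii functional (LKF) with a summation inequality of Wirtinger [2], auxiliary-function [3] or matrix-separation type [4]. Larger MAUBs are available if the delay rate is also bounded [4]–[7]. Recently, Echakroune, Tissir and Belamfedel Alaoui [8] stated a rate-independent criterion with $187n^2+16n$ variables and reported much larger MAUBs. However, its proof has two gaps (Remark 3), and four of the reported intervals contain destabilizing delays (Proposition 2).

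Two other approaches are relevant. The first stacks the delayed states into a switched system [9], whose stability is characterized by its joint spectral radius [10], in a dimension that grows with the delay. The second is Razumikhin's method. Its set-theoretic form uses Minkowski iterations in the original state space [11], [12], and a relaxed form is necessary and sufficient [13]. We follow the second approach. We also borrow an idea from the scalar $3/2$ theorem of Myshkis and Yorke [14] (see also [15]): an amplitude bound and the present state together restrict the delayed state.

The contributions are as follows.

(i) A tube test is derived, with an explicit condition under which it cannot miss a stable system (Theorem 1). It is a set computation rather than an LMI.

(ii) An LMI criterion is obtained (Theorem 2). With $48n^2+11n$ variables, four scalars and LMIs whose size grows with the delay, it covers the corrected LKF of [8]. With $n^2+n$ variables and four scalars, it gives an infinite MAUB for the second benchmark of [8], where 37–47 was reported.

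(iii) For the first benchmark, the tube test exceeds every earlier bound tabulated in [8], including those that assume a rate bound. In four of the five cases, we prove that no common quadratic LKF can match it.

**Notation.** The Euclidean norm is $|\cdot|$, its induced norm is $\|\cdot\|$, and $|x|_P^2=x^\top Px$. Sums of sets are Minkowski sums. A set $K$ is symmetric if $K=-K$. For complex numbers, $\langle a,b\rangle=\operatorname{Re}(\bar ab)$ and $e(\theta)=e^{\mathrm i\theta}$.

## II. Preliminaries and problem formulation

Consider
$$x(k+1)=Bx(k)+B_dx(k-d(k)),\qquad d(k)\in\mathcal D=\{d_l,\dots,d_u\},\tag{1}$$
where $x(k)\in\mathbb R^n$ and $1\le d_l\le d_u$. We call (1) *stable* if every solution tends to zero for every delay sequence. With $X(k)=\operatorname{col}\{x(k),\dots,x(k-d_u)\}$, the system takes the form $X(k+1)=A_{d(k)}X(k)$. Two lemmas will be needed.

**Lemma 1 ([10]).** If (1) is stable, there are $c>0$ and $\varrho<1$ such that every product of $k$ matrices $A_d$, $d\in\mathcal D$, has norm at most $c\varrho^k$.

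A stable system therefore has a finite *peak gain* $\mathcal G$. This is the least constant such that $\sup|x|\le\mathcal G\sup|w|$ for all delay sequences and all bounded solutions, on $k\le0$, of (1) with an input $w(k)$ added to its right side.

A *common quadratic LKF* is a fixed positive semidefinite quadratic form $V$ in $x(k)$ and finitely many past states such that, for some $c>0$, $\Delta V\le-c|x(k)|^2$ for all histories and all $d\in\mathcal D$.

**Lemma 2.** Let $x_1(k)$ and $x_2(k)$ be the real and imaginary parts of $qe^{\mathrm i\nu k}$, where $0\ne q\in\mathbb C^n$ and $\nu\in\mathbb R$. Suppose that
$$x_i(1)\in Bx_i(0)+B_d\operatorname{conv}\{x_i(-d):d\in\mathcal D\},\qquad i=1,2.$$
Then (1) has no common quadratic LKF.

*Proof.* The sum of the values of $V$ along $x_1$ and $x_2$ is a Hermitian form in the history of $qe^{\mathrm i\nu k}$, so it does not depend on $k$. By convexity of $V$, it would fall by at least $c|q|^2$ between $k=0$ and $k=1$. ∎

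## III. Main results

### A. A Reachable-Tube Enclosure

Let $K\subset\mathbb R^n$ be compact and $x\in K$. The *tube anchored at $x$* is given by $Y_0(x)=\{x\}$ and
$$Y_{-m}(x)=\Big\{y\in K:\ x-B^my\in\sum_{j=0}^{m-1}B^jB_dK\Big\},\qquad1\le m\le d_u,\tag{2}$$
$$Y_{s+1}(x)=K\cap\Big(BY_s(x)+B_d\bigcup_{d\in\mathcal D}Y_{s-d}(x)\Big),\qquad s\ge0.\tag{3}$$
For a horizon $T\ge1$, define
$$F_T(K)=\bigcap_{s=1}^T\ \bigcup_{x\in K}Y_s(x)\subset K.$$

**Lemma 3.**

(a) If a solution of (1) lies in $K$ on $[k-T-2d_u,k]$, where $k\ge T+2d_u$, then $x(k)\in F_T(K)$.

(b) The map $F_T$ preserves inclusions and compactness, and $F_T(cK)=cF_T(K)$ for real $c\neq0$. For decreasing compact sets, $F_T(\bigcap_jK_j)=\bigcap_jF_T(K_j)$.

*Proof.* (a) Fix $s\le T$ and put $k_0=k-s$. Variation of constants gives $x(k_0-m)\in Y_{-m}(x(k_0))$. Induction in (3) then gives $x(k_0+i)\in Y_i(x(k_0))$ for $0\le i\le s$.

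(b) A relation $z\in Y_s(x)$ is witnessed by finitely many points of $K$ that satisfy one of finitely many homogeneous linear systems. Monotonicity and homogeneity follow at once. The other two claims follow by taking convergent subsequences of witnesses. ∎

**Remark 1.** The basic iterates of [11], [12] use $BK+B_dK$, which does not involve the delay bounds. In (2)–(3), every delayed state is tied to the same anchor. This keeps phase information without enumerating delay sequences.

### B. Delay-Dependent Stability Criteria

Let $K_0$ be the closed unit ball and $K_{j+1}=F_T(K_j)$. The *tube test succeeds* if some $K_j$ lies in the open unit ball.

The test *with memory $N$*, $0\le N\le d_u$, is the same test applied to the equation for $\operatorname{col}\{x(k),\dots,x(k-N)\}$. That equation again has the form (1). Its undelayed matrix applies $B$ to the first block and shifts the blocks down. Its delayed matrix is $\operatorname{diag}\{B_d,0,\dots,0\}$.

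**Theorem 1.** Fix $T\ge1$ and $0\le N\le d_u$.

(a) The test succeeds if and only if $\{0\}$ is the only nonempty compact symmetric fixed point of $F_T$.

(b) If the test succeeds, (1) is exponentially stable, uniformly in the delay sequence.

(c) Conversely, let (1) be stable with peak gain $\mathcal G$. The test succeeds if $N=d_u$, or if $B$ is invertible and
$$2\mathcal G\eta_N<1,\qquad \eta_N=\sum_{j=1}^{d_u-N}\|B_dB^{-j}B_d\|.\tag{4}$$

*Proof.* (a) The sets $K_j$ are compact, symmetric and decreasing, and they contain $0$. By Lemma 3(b), their intersection is a fixed point that contains every fixed point lying in $K_0$. If the intersection is $\{0\}$, the test succeeds by compactness. If a nonzero fixed point exists, it can be scaled to lie in $K_0$ and touch the unit sphere, so the test fails.

(b) It suffices to treat $N=0$, because the first block of the stacked equation is (1). Let $K_j\subset\varrho K_0$ with $\varrho<1$, and put $h=j(T+2d_u)$. For $k\ge h$, let $M=\max_{k-h\le i\le k}|x(i)|$. Lemma 3 and induction on $p$ give
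$$x(i)\in MK_p\quad\text{for}\quad k-h+p(T+2d_u)\le i\le k.$$
Hence $|x(k)|\le\varrho M$. It follows that $|x(k)|\le\varrho\max_{k-h\le i<k}|x(i)|$, which is uniform exponential decay.

(c) Let $K$ be a fixed point, and let $M$ be the largest norm of a block of a point of $K$. Start at a point attaining $M$ and use (3) with $s=0$ repeatedly to choose predecessors. Their first blocks form a sequence on $k\le0$ with
$$x(k+1)=Bx(k)+B_dy(k),\qquad\sup|x|=M,\qquad|y(k)|\le M.$$
By (2), for each $k$ there are $d=d(k)\in\mathcal D$ and a sequence $\tilde x(i+1)=B\tilde x(i)+B_dv(i)$, with $|v(i)|\le M$, such that
$$\tilde x(k-d)=y(k),\qquad\tilde x(k-i)=x(k-i)\quad\text{for }0\le i\le\min(N,d).$$
If $d\le N$, then $y(k)=x(k-d)$. Otherwise, solving backward from time $k-N$ gives
$$y(k)-x(k-d)=\sum_{j=1}^{d-N}B^{-j}B_d\,(y-v)(k-d+j-1).$$
Thus $x$ solves (1) with an input of norm at most $2\eta_NM$, where $\eta_{d_u}=0$. Therefore $M\le2\mathcal G\eta_NM$, so $M=0$. Part (a) completes the proof. ∎

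**Remark 2.** The case $N=d_u$ restates the known exactness of stacking [9], [10]. It shows that the test recovers every correct stability conclusion about (1). Inequality (4) quantifies how much memory can be dropped. For instance, let $d_u$ be fixed, $B^{-1}$ bounded, $B_d=O(\varepsilon)$ and $\mathcal G=o(\varepsilon^{-2})$. Then $N=0$ suffices for small $\varepsilon$. This matters because set computations are practical only in low dimension.

Replacing the sets in (2) by ellipsoids leads to LMIs. They can be combined with an LKF through a Halanay argument, as is done in continuous time in [16].

**Theorem 2.** Let $V$ be a quadratic form in $X=\operatorname{col}\{X_0,\dots,X_{d_u}\}$, and let $P\succ0$ and $Z\succeq0$ be $n\times n$. Let $a\in[0,1]$ and $\tau_0,\tau_1,\tau_2\ge0$, with $\tau=\tau_0+\tau_1+\tau_2<1$. Suppose that, for all $X,w,y$ and all $d\in\mathcal D$,
$$V(X)\ge|X_0|_P^2,\qquad|Bw+B_dy|_Z^2\le a|w|_Z^2+(1-a)|y|_P^2,\tag{5}$$
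$$V(A_dX)\le\tau_0V(X)+\tau_1|X_d|_P^2+\tau_2|X_0-B^dX_d|_Z^2.\tag{6}$$
Then (1) is uniformly exponentially stable.

*Proof.* For $k\ge2d_u$, let $M$ be the maximum of $V(X(i))$ over $k-2d_u\le i\le k$. The vector $x(k)-B^dx(k-d)$ is reached from $w=0$ by $d$ steps $w\mapsto Bw+B_dy$ with $|y|_P^2\le M$. By (5), $|x(k)-B^dx(k-d)|_Z^2\le M$. Hence (6) gives $V(X(k+1))\le\tau M$, and exponential decay follows. ∎

For fixed scalars, (5)–(6) are LMIs. The choice $V=|X_0|_P^2$ leaves $n^2+n$ variables and LMIs of size $2n$.

**Remark 3.** The proof of [8, Theorem 1] has two gaps. Its functional contains $x(k-d(k))$, whose successor is taken to be $x(k+1-d(k))$ instead of $x(k+1-d(k+1))$. Also, its matrix $\Xi(d)$ is checked only at $d_l$ and $d_u$, although it is not affine in $d$.

Deleting the component $x(k-d(k))$ leaves a quadratic form in $X$. This form has $47n^2+10n$ parameters, because its second augmented vector is a linear function of the first. Suppose that some summation inequality shows its forward difference to be negative definite for all $d\in\mathcal D$. Then (5)–(6) hold with $Z=0$, $\tau_1=\tau_2=0$, $P$ small and $\tau_0$ close to $1$. Theorem 2 thus covers the corrected functional with $48n^2+11n$ variables, at the price of LMIs of size $n(d_u+1)$. Example 2 shows that the inclusion is strict.

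## IV. Numerical examples

We treat the two benchmarks of [8], from which the earlier MAUBs are quoted. No solver is used. All decimals are evaluations of the explicit expressions given.

**Example 1.** Let
$$B=\begin{bmatrix}1&0.01\\-0.1&0.99\end{bmatrix},\qquad B_d=\begin{bmatrix}0.003&0.001\\0.010&0.005\end{bmatrix}.$$

*Table I. MAUBs for Example 1.*

| $d_l$ | 15 | 25 | 35 | 45 | 50 |
|---|---|---|---|---|---|
| [4, Th. 1], no rate bound | 135 | 143 | 154 | 166 | 171 |
| Best of [4]–[7], rate at most 1 | 154 | 166 | 172 | 176 | 178 |
| **Theorem 1, $N=0$, no rate bound** | **155** | **167** | **177** | **183** | **184** |
| Upper limit for any valid rate-independent criterion | 206 | 206 | 239 | 239 | 239 |
| Reported in [8] | 180 | 207 | 249 | 282 | 290 |

Multiply the coordinate $x_1-\mathrm i(x_2+x_1/2)/\sqrt{9.75}$ by a suitable unimodular constant and call the result $z$. Then (1) becomes $z(k+1)=\lambda z(k)+Lz(k-d(k))$, where
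$$\lambda=0.995+0.01\sqrt{9.75}\,\mathrm i=e^{(-g+\mathrm i)\omega},\qquad Ly=\sigma_1\operatorname{Re}(e^{\mathrm i\phi}y)+\mathrm i\sigma_2\operatorname{Im}(e^{\mathrm i\phi}y).$$
Here $\sin\phi=0.04$, $(\sigma_1+\sigma_2)\cos\phi=0.008$ and $\sigma_1\sigma_2=5\cdot10^{-6}$. Numerically,
$$\omega=0.0313716,\quad g=0.144091,\quad\phi=0.040011,\quad\sigma_1=0.00732369,\quad\sigma_2=0.00068272.$$

**Proposition 1.** The tube test with $N=0$ and $T=76$ succeeds on the five intervals in the bold row of Table I.

*Proof.* The delay window is shorter than one oscillation, so for part of each half-turn it contains no peak of the required sign. We show that the resulting loss of amplitude rules out a nonzero fixed point.

*Step 1: spiral coordinates.* Put
$$p(\nu)=e^{-g\nu}(1-\mathrm ig)e(\nu),\qquad f(s)=e^{gs}(\cos s-g\sin s).$$
Since $f'(s)=-(1+g^2)e^{gs}\sin s$, the function $f$ increases on $[-\pi,0]$ and decreases on $[0,\pi]$, with $f(0)=1$. Let $\xi=0.035819+0.236344\,\mathrm i$ be the solution of $(1-\lambda)\xi=L(\xi+p(-\phi))$. Define
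$$u(z,\theta)=e^{g\theta}\langle e(\theta),z-\xi\rangle,\qquad\text{so that}\qquad u(\xi+p(\nu),\theta)=f(\theta-\nu).$$
For $|\theta|\le\pi/2$, write $\sigma_1\cos\theta+\mathrm i\sigma_2\sin\theta=Se(t)$ with $S>0$ and $|t|\le\pi/2$. Set
$$\vartheta=t-\phi,\qquad\chi=\theta-t,\qquad W=e^{g(\theta-\vartheta)}S,\qquad\rho=W(1-f(t)).$$
Then $\langle e(\theta),Ly\rangle=S\langle e(\vartheta),y\rangle$. With $c=e^{-g\pi}=0.635924$, substitution gives
$$u(\lambda z+Ly,\theta)=u(z,\theta-\omega)+\rho(\theta)-W(\theta)[1-u(y,\vartheta)]\qquad(|\theta|\le\pi/2),\tag{7}$$
$$u(z,\theta)-c\,u(-z,\theta+\pi)=-2e^{g\theta}\langle e(\theta),\xi\rangle\le0.377\qquad(\theta\le\pi/2).\tag{8}$$

The formula for $f'$ gives $0\le\rho\le1.027e^{g\max(\theta,0)}\rho_0$, where
$$\rho_0=S-\sigma_1\cos\theta\le\frac{\sigma_2^2\sin^2\theta}{2\sigma_1\cos\theta}.$$
The function $\rho_0$ is even and increases to $\sigma_2$ on $[0,\pi/2]$. A complete elliptic integral gives $\omega^{-1}\int_0^{\pi/2}\rho_0<0.003316$. Comparing sums with integrals bounds the sum of $\rho$ over any grid of spacing $\omega$:

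| Range | $[-\pi/2,0]$ | $[0,\pi/2]$ | $[-1.25,0]$ | $[0,1.1]$ | $[-\pi/2,0.16]$ |
|---|---|---|---|---|---|
| Bound | 0.00411 | 0.00516 | 0.0011 | 0.0008 | 0.0042 |

Put $C=0.3844$, which exceeds $0.00411+0.377+0.00516c$.

Suppose that $K\ne\{0\}$ is a nonempty compact symmetric fixed point. Let $I=[-\pi/2-\phi,\pi/2]$. This interval is longer than $\pi$, and $\langle e(\theta),\xi\rangle+e^{-g\theta}>0$ on it. We may therefore scale $K$ so that
$$\max_{K\times I}u=1.\tag{9}$$
The bracket in (7) is then nonnegative for $y\in K$.

Let $y\in Y_{-m}(x)$, $\theta'\in[-\pi/2,0]$ and $\psi=\theta'-m\omega$. Apply (7) along the chain from $y$ to $x$, and use (8) to shift the angle by $\pi$. This gives
$$u(x,\theta')\le\begin{cases}u(y,\psi)+0.00411,&\psi\ge-\pi/2,\\ C+c\,[u(-y,\psi+\pi)+0.00411],&-3\pi/2\le\psi<-\pi/2,\\ C(1+c)+c^2u(y,\psi+2\pi),&-2\pi\le\psi<-\pi/2.\end{cases}\tag{10}$$

*Step 2: the anchor.* Fix $z\in K$ and an angle in $[1.1,1.1+\omega)$. Write this angle as $\theta_s$, where $\theta_j=\theta_0+j\omega$ and $\theta_0\in(-1.25-\omega,-1.25]$. Steps 2–4 prove that
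$$u(z,\theta_s)\le0.9655+\sum_{j=1}^s\rho(\theta_j).\tag{11}$$
Since $s\le76$, we have $z\in Y_s(x)$ for some $x\in K$. Thus $z$ is reached from $x$ with inputs $y_j\in Y_{j-m_j}(x)$, where $1\le j\le s$ and $m_j-1\in\mathcal D$. If $u(x,\theta_0)<0.965$, then (7) gives (11). Assume therefore that $u(x,\theta_0)\ge0.965$.

Write $u(x,\theta)=(1-D)f(\theta-\theta_0-\delta)$, where $\theta_0+\delta$ is the maximizer on the positivity interval containing $\theta_0$. This function is log-concave there. If $|\delta|\ge0.3$, moving $0.3$ from $\theta_0$ toward the maximizer multiplies $u$ by at least $1/0.956$ and stays in $I$. That contradicts (9). Hence $\theta_0+\delta\in I$, and
$$0\le D\le0.035,\qquad|\delta|<0.27,\qquad u(x,\theta_0)\le1-0.49\delta^2-0.96D.\tag{12}$$

*Step 3: the delayed states.* The constants in Table II satisfy
$$A_l\le(d_l+1)\omega-\phi,\qquad A_u\le2\pi+\phi-(d_u+1)\omega-0.31.$$
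For $5D-A_u\le r\le A_l$, put
$$\ell_D(r)=\max\Big\{0,\ \min\big\{0.3,\ 1-f(5D-A_u-r),\ 0.9958-f(A_l-r)\big\}\Big\},$$
and put $\ell_D=0$ elsewhere. We claim that, for $\theta=\theta_j\in[-1.02,1.12]$ and $y=y_j$,
$$1-u(y,\vartheta)\ge\ell,\qquad\text{where }\ell=\ell_D(\chi+\delta).\tag{13}$$

We may assume $\ell>0$. Define $a_\pm\in(0,\pi)$ by $f(-a_+)=f(a_-)=1-\ell$, and put $\nu_\pm=\vartheta\pm a_\pm$. We have $\vartheta\in[-0.191,0.16]$, $a_+<0.82$ and $a_-<0.758$. Hence $\nu_\pm\in I$ and $\nu_->-0.95$. With $\nu=\theta+\delta-m_j\omega$, the delay bounds give
$$\vartheta-\nu\ge A_l-\chi-\delta>0,\qquad\nu+2\pi\ge\nu_++0.31+5D.\tag{14}$$

If $j\ge m_j$, then $y$ is reached from $x$ and $\nu>-\pi/2$. By (7),
$$u(y,\vartheta)\le(1-D)f(\vartheta-\nu)+0.0042\le1-\ell.$$

Now let $j<m_j$. It suffices to find a sign and an angle $\psi$ such that $|\psi-\vartheta|\le\pi$, the angle $\nu_\pm$ lies strictly between $\vartheta$ and $\psi$, and
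$$\langle e(\psi),y-\xi-p(\nu_\pm)\rangle\ge0.\tag{15}$$
Indeed, the same inner product with $e(\nu_\pm)$ is nonpositive by (9). Either $e(\nu_\pm)$ is a positive combination of $e(\vartheta)$ and $e(\psi)$, or $e(\vartheta)=-e(\psi)$. In both cases the inner product with $e(\vartheta)$ is nonpositive, which is (13).

We use (10) with $\theta'=\theta_0+\delta+0.2$ or $\theta'=\theta_0$. For both choices, $u(x,\theta')\ge0.944$.

*Case A: $\nu+0.2<\vartheta-\pi$.* Take $\psi=\nu+0.2+2\pi$. By (14), $\psi-\nu_+\ge0.51+5D$. The third line of (10) gives
$$u(y,\psi)\ge\frac{(1-D)f(0.2)-C(1+c)}{c^2}\ge0.866-2.43D\ge f(0.51+5D)\ge f(\psi-\nu_+).$$
This is (15) for $\nu_+$.

*Case B: $\vartheta-\pi\le\nu+0.2<-\pi/2$.* Take $\psi=\nu+0.2$ and put $\bar\psi=\psi+\pi\in[-0.2,\pi/2]$. The second line of (10) gives $u(-y,\bar\psi)\ge0.87$. Hence
$$\langle e(\psi),y-\xi\rangle\ge0.87e^{-g\bar\psi}+2\langle e(\bar\psi),\xi\rangle\ge1.16|\sin\bar\psi|\ge\langle e(\psi),p(\nu_-)\rangle.$$
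The last inequality uses $\operatorname{Re}p(\nu_-)>0$ and $|p(\nu_-)|<1.16$. This is (15) for $\nu_-$.

*Case C: $\nu+0.2\ge-\pi/2$.* Take $\theta'=\theta_0$ and $\psi=\nu-\delta\in(\vartheta-\pi,-1.25]$. If $\psi<-\pi/2$, the argument of Case B applies. Otherwise, the first line of (10) gives
$$u(y,\psi)\ge0.96>f(-0.3)\ge f(\psi-\nu_-).$$
This proves (13).

*Step 4: the total loss.* Let $G(\theta)=W(\theta)\ell_D(\chi(\theta)+\delta)$. On $[-1.04,1.14]$, the function $W$ and its first two derivatives are bounded in modulus by $0.01$. The other factor is unimodal and at most $0.3$, and its derivative has variation below $4$. Thus $G'$ has variation below $0.1$.

Apply the midpoint rule on the grid cells covering $[-1,1.1]$. Its error, divided by $\omega$, is at most $0.1\omega/8<0.0004$. By (13), the sum of the loss terms in (7) is therefore at least $\omega^{-1}\int_{-1}^{1.1}G-0.0004$.

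On $[-1,1.1]$ we have
$$\frac{d\chi}{d\theta}=\frac{(\sigma_1-\sigma_2)(\sigma_1\cos^2\theta-\sigma_2\sin^2\theta)}{S^2}>0,\qquad S\cos\chi=\sigma_1\cos^2\theta+\sigma_2\sin^2\theta.$$
Since $S\ge\sigma_1\cos\theta$, these identities imply
$$S\frac{d\theta}{d\chi}\ge\frac{\sigma_1^2\cos\chi}{\sigma_1-\sigma_2}.$$
Changing variables gives $\omega^{-1}\int_{-1}^{1.1}G\ge J(\delta)-0.4D$, where
$$J(\delta)=0.2589\int_{-0.85}^{0.91}e^{g\chi}\cos\chi\;\ell_0(\chi+\delta)\,d\chi.$$
Here we used that the weight $0.2589e^{g\chi}\cos\chi$ is at most $0.2616$, and that $\int(\ell_0-\ell_D)\le0.3\cdot5D$.

The function $\ell_0$ is piecewise convex, and the downward jumps of its derivative total less than $1.451$. Hence
$$J(\delta)\ge J(0)-|J'(0)\delta|-0.19\delta^2.$$
The integral $J$ is elementary, because $e^{g\chi}\cos\chi\,f(E-\chi)$ has the primitive
$$e^{gE}\Big[\tfrac\chi2(\cos E-g\sin E)+\tfrac14\big(\sin(2\chi-E)-g\cos(2\chi-E)\big)\Big].$$

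*Table II. Constants for Proposition 1.*

| $[d_l,d_u]$ | $A_l$ | $A_u$ | $J(0)\ge$ | $\lvert J'(0)\rvert\le$ |
|---|---|---|---|---|
| [15, 155] | 0.461 | 1.119 | 0.0357 | 0.023 |
| [25, 167] | 0.775 | 0.742 | 0.0355 | 0.005 |
| [35, 177] | 1.089 | 0.429 | 0.0350 | 0.010 |
| [45, 183] | 1.403 | 0.240 | 0.0372 | 0.041 |
| [50, 184] | 1.559 | 0.209 | 0.0390 | 0.061 |

In every row,
$$J(\delta)+0.49\delta^2\ge J(0)-J'(0)^2/1.2\ge0.0349.$$
Summing (7) and using (12) now gives (11).

*Step 5: contradiction.* Take $(z,\theta)\in K\times I$. Since $K\subset\lambda K+LK$, we can step backward with (7) until the angle lies in $[1.1,1.1+\omega)$, using (8) once if $\theta<1.1$. If $\theta\ge1.1$, then (11) gives
$$u(z,\theta)\le0.9655+0.0011+0.00516<1.$$
If $\theta<1.1$, it gives
$$u(z,\theta)\le0.0008+C+c\,(0.9655+0.0011)<1.$$
This contradicts (9), and Theorem 1(a) applies. ∎

**Proposition 2.** For Example 1:

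(a) There is no common quadratic LKF if $[d_l,d_u]$ contains $[26,155]$ or $[45,177]$.

(b) The system is unstable if $[d_l,d_u]$ contains $[143,240]$ or $[25,207]$.

*Proof.* (a) Let $\theta_2=\theta_1+\pi/2$ and $\varepsilon=\beta/(1-\lambda e^{\mathrm i\omega})$. Consider the sinusoids
$$z_i(k)=e(\theta_i+(k-1)\omega)+\varepsilon\,e(-\theta_i-(k-1)\omega),\qquad i=1,2,$$
which are in quadrature. They satisfy $z_i(1)=\lambda z_i(0)+Ly_i$, where
$$y_i=L^{-1}\big[(1-|\lambda|)e(\theta_i)+\beta e(-\theta_i)\big].$$
Write $y_i=\zeta_i+\varepsilon\bar\zeta_i$ with $\zeta_i=r_i\,e(\theta_i-(b_i+1)\omega)$. Two choices of $(\theta_1,\beta)$ give:

| $\theta_1$ | $\beta$ | $(r_1,b_1)$ | $(r_2,b_2)$ |
|---|---|---|---|
| −0.82 | $0.00483+0.00030\,\mathrm i$ | (0.986, 154.4) | (0.972, 26.6) |
| −0.70 | $0.00480-0.00013\,\mathrm i$ | (0.977, 176.5) | (0.986, 45.5) |

In each case $b_i\in[d_l,d_u]$, $r_i<\cos(\omega/2)$ and $(d_u-d_l)\omega>\pi$. Hence $\zeta_i$ lies in the convex hull of the points $e(\theta_i-(d+1)\omega)$, $d\in\mathcal D$. Thus $y_i\in\operatorname{conv}\{z_i(-d):d\in\mathcal D\}$, and Lemma 2 applies.

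(b) Define two 98-periodic delays by their values on $-53\le k\le44$. The first is $d(k)=k+196$, with values in $[143,240]$. The second, with values in $[25,207]$, is
$$d(k)=\begin{cases}k+196,&-53\le k\le11,\\k+13,&12\le k\le24,\\k,&25\le k\le44.\end{cases}$$
We seek a solution with $z(k+98)=\mu z(k)$ for real $\mu\le-1$. The formula
$$z(s)=\sum_{k<s}\lambda^{s-1-k}Lz(k-d(k))$$
reduces this to a real linear system $v=M(\mu)v$. Here $v=z(0)$ for the first delay and $v=(z(0),z(-13))$ for the second. The matrix $M(\mu)$ is continuous and tends to $0$ as $\mu\to-\infty$.

At $\mu=-1$, the equations for $s\in\{0,-13\}$ are
$$z(s)=\alpha_sLz(0)+\gamma_sL\big(z(-13)-z(0)\big),$$
with the last term absent for the first delay. The coefficients are
$$\alpha_s=\frac{1+\lambda^{98}-2\lambda^{s+53}}{(1-\lambda)(1+\lambda^{98})},\qquad\gamma_s=\frac{\lambda^{s+86}-\lambda^{s+73}}{(1-\lambda)(1+\lambda^{98})}.$$
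Their values are
$$\alpha_0=140.14+5.76\,\mathrm i,\qquad\alpha_{-13}=125.86-50.41\,\mathrm i,$$
$$\gamma_0=17.67-17.64\,\mathrm i,\qquad\gamma_{-13}=9.78-24.60\,\mathrm i.$$
They give $\det(\mathrm{Id}-M(-1))\approx-0.021$ for the first delay and $-0.007$ for the second. Each determinant therefore vanishes at some $\mu<-1$, which yields an unbounded solution. ∎

Part (b) disproves the last four entries reported in [8]. We do not decide whether the interval $[15,180]$ is stable, but by part (a) no common quadratic LKF can certify it.

**Example 2.** Let
$$B=\begin{bmatrix}0.8&0\\0.05&0.9\end{bmatrix},\qquad B_d=\begin{bmatrix}-0.1&0\\-0.2&-0.1\end{bmatrix}.$$

*Table III. MAUBs and NDVs for Example 2.*

| $d_l$ | 2 | 6 | 10 | 15 | 20 | 25 | NDVs |
|---|---|---|---|---|---|---|---|
| [5, Th. 2], rate at most 1 | 24 | 25 | 28 | 31 | 34 | 36 | $372n^2+7n$ |
| [6, Th. 1.C2], rate at most 1 | 23 | 25 | 27 | 30 | 34 | 38 | $267.5n^2+13.5n$ |
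| Reported in [8] | 37 | 38 | 39 | 41 | 43 | 47 | $187n^2+16n$ |
| **Theorem 2** | ∞ | ∞ | ∞ | ∞ | ∞ | ∞ | $n^2+n$ and four scalars |

**Proposition 3.** For every $1\le d_l\le d_u$, the conditions of Theorem 2 are feasible with $V=|X_0|_P^2$. There is no common quadratic LKF if $[d_l,d_u]$ contains $[16,32]$.

*Proof.* Choose $s\in(0,1)$ with $(1-s)(1+0.9^{d_u})^2>1+s$. For small $t,\varepsilon>0$, take
$$P=\operatorname{diag}\{1,\varepsilon^2\},\qquad Z=(1-s)P,\qquad a=0.9,$$
$$(\tau_0,\tau_1)=(1-t-ts)(0.9,\,0.1),\qquad\tau_2=t.$$
Then $\tau=1-ts<1$. In the coordinates $(x_1,\varepsilon x_2)$, the off-diagonal entries of $B$ and $B_d$ tend to zero with $\varepsilon$. It therefore suffices to verify (6) and the second inequality in (5) strictly for the two scalar diagonal systems.

For the first system, both follow for small $t$ from
$$(0.8x-0.1y)^2\le0.82(0.9x^2+0.1y^2).$$
For the second, use
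$$0.9x^2+0.1y^2-(0.9x-0.1y)^2=0.09(x+y)^2.$$
This identity and $s>0$ give the strict form of (5). The slack in (6) is
$$0.09(x+y)^2+t\big[(1-s)(x-0.9^dy)^2-(1+s)(0.9x^2+0.1y^2)\big].$$
The bracket is positive when $y=-x\ne0$. Hence the slack is positive definite for all $d\in\mathcal D$ once $t$ is small.

For the last claim, apply Lemma 2 with $q=\operatorname{col}\{0,1\}$ and $\nu=\pi/32$. The required delayed values are $9-10\cos\nu\approx-0.952$ and $-10\sin\nu\approx-0.980$. Both lie in $[-1,0]$, and each sinusoid takes the values $0$ and $-1$ at the two delays $16$ and $32$. ∎

Stability of this example can also be read from its triangular structure. Proposition 3 shows that a general LMI criterion detects it.

## V. Conclusion

A reachable tube anchored at one state yields a delay-dependent stability test with an explicit bound on the memory it needs, and a companion LMI criterion. On both benchmarks, these criteria certify intervals that no common quadratic LKF can reach. The MAUB of the second benchmark is infinite. The exact MAUB of the first remains open and lies between the lower and upper bounds proved in Table I.
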